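# Horizons and Rates of Convergence for Nonsmooth Tracking Differentiators with Multiple Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Han's tracking differentiator of order $n\ge2$ and gain $r$. A Lipschitz input is measured in Ornstein–Uhlenbeck noise, and the differentiator is itself driven by colored and white noise. Convergence was known for locally Lipschitz designs with a global Lyapunov function of quadratic type. We allow every design, continuous or not, whose free system is globally asymptotically stable. With input noise, the output converges to the measured signal almost surely, uniformly on $[T,H_r]$, if and only if $\log H_r=o(r)$. With internal white noise and no input noise, the condition becomes $\log H_r=o(r^{2n-1})$. Under further conditions at infinity and on the initial noise values, all moments of the error tend to zero. If the design also has a stable homogeneous approximation of degree $k$, the mean square distance to the measured signal has exact order $r^{-2/(2+k)}$ with input noise, and is $O(r^{-2/(1+k)})$ without it. For designs that are smooth at the origin with a Hurwitz linearization, we also find leading constants.

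## I. Introduction

The tracking differentiator (TD) of Han and Wang [1] produces derivatives of a signal by making a fast chain of integrators follow it. It is a basic component of active disturbance rejection control [2]. Its design principle is that any feedback which stabilizes the chain should yield a differentiator.

In the absence of noise, Guo and Zhao justified this principle for locally Lipschitz, globally asymptotically stable designs [3] and for a class of finite-time stable designs [4]; see also [5]. Time-optimal designs and their discretizations are treated in [6].

The closest work to ours is that of Wu, Zhou, Guo and Deng [7]. They added colored noise $\sigma_1w_1$ to the input $v$, and colored and white noise to the TD. For a locally Lipschitz feedback with a global Lyapunov function of quadratic type, their Theorem III.1 gives
$$
\mathbb E|x_1(t)-v(t)|^2\le\frac{(1+1/\mu)\Gamma}{r}+(1+\mu)\sigma_1^2\gamma_1,\qquad t\ge T. \tag{1}
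$$
Here $\mu>0$ is arbitrary and $\gamma_1$ is an upper bound for $\mathbb Ew_1(t)^2$. The theorem also asserts almost sure convergence, uniformly on $[T,\infty)$, when $\sigma_1=0$. The hypothesis forces global exponential stability. It excludes Han's time-optimal TD, the finite-time designs and all bounded feedbacks. We know of no later result for this model that removes it.

This paper improves that theorem in three ways.

1. **Mean square convergence.** We need only global asymptotic stability, a condition at infinity, and moment conditions on the initial noise. Under a local condition of degree $k$ we obtain the rate, with a matching lower bound when $\sigma_1\ne0$. Under exactly the hypotheses of [7], the bound $O(r^{-1})$ for $\sigma_1=0$ improves to $O(r^{-2})$.
2. **Almost sure convergence.** Under global asymptotic stability alone, and with input noise or internal white noise present, we determine exactly the horizons on which convergence is uniform. The infinite horizon is not among them. The local condition again gives rates.
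3. **Constants.** For feedbacks that are smooth at the origin with a Hurwitz linearization, we compute the almost sure constant. For centered input noise, and under the conditions of item 1, we replace (1) by a two-term asymptotic equality.

Several ideas come from earlier work. Robustness of asymptotic stability for differential inclusions is classical [8]. Contraction across scales is used by Levant [9] for homogeneous systems with bounded noise. Homogeneous Lyapunov functions and approximations are taken from [10], [11]. Exponentially long time scales are familiar from Freidlin–Wentzell theory [12]. Lemma III.2(a),(b) is a version of the functional increment laws of Révész [13] and Mueller [14].

Section II formulates the problem. Section III states the results, whose proofs are in the Appendices. Section IV gives examples and Section V concludes.

## II. Problem formulation and preliminaries

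We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(P)$ norm, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, where $n\ge2$. The positive constants $c,C$ are nonrandom, do not depend on $r$ or $t$, and may change from line to line.

Let $(B_1,B_2,B_3)$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$. The colored noises solve
$$
dw_i=-\alpha_iw_i\,dt+\alpha_i\sqrt{2\beta_i}\,dB_i,\qquad \alpha_i,\beta_i>0,\quad i=1,2,
$$
with $w_i(0)\in L^2(\mathcal F_0)$. Throughout, $v:[0,\infty)\to\mathbb R$ is Lipschitz with constant $M$; it need not be bounded. For real constants $\sigma_1,\sigma_2,\sigma_3$ put
$$
v^*=v+\sigma_1w_1,\qquad \zeta(t)=\sigma_2\int_0^tw_2(s)\,ds+\sigma_3B_3(t).
$$
The TD with gain $r\ge1$ and fixed initial value $x(0)\in\mathbb R^n$ is
$$
dx_i=x_{i+1}\,dt\quad(i<n),\qquad dx_n=r^ng(t)\,dt+d\zeta,\qquad g(t)\in f(y(t)), \tag{2}
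$$
where $g$ is measurable and
$$
y=\left(x_1-v^*,\ \frac{x_2}{r},\ \dots,\ \frac{x_n}{r^{n-1}}\right).
$$

Here $f$ is an upper semicontinuous map whose values are nonempty compact intervals, and $|f(z)|$ denotes the largest modulus of a value. This covers continuous functions and the Filippov regularizations of locally bounded measurable functions. With $F(z)=\{(z_2,\dots,z_n,a):a\in f(z)\}$, system (2) becomes
$$
dy\in rF(y)\,dt+dN,\qquad N=-v^*e_1+r^{1-n}\zeta e_n. \tag{3}
$$

For each noise path, $y-N$ solves an ordinary differential inclusion. Solutions therefore exist locally and can be continued while they remain bounded [15, §7]. We always take them maximal, and we never use uniqueness.

Almost sure statements hold for all real $r$ and all solutions on a single event of probability one. Statements about moments concern any adapted solution with progressively measurable $g$, weak solutions included. For locally Lipschitz $f$ this is the usual Itô solution. For bounded $f$ and $\sigma_3\neq0$, Girsanov's theorem supplies a weak solution.

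**Assumption (H1).** The origin is globally asymptotically stable for $\dot z\in F(z)$. That is, it is Lyapunov stable, and the solutions starting in any bounded set are uniformly bounded and tend to zero uniformly.

This is equivalent to the usual definition [8]. It is the natural hypothesis, since without noise and with $v=0$ we have $y(t)=z(rt)$. The next two assumptions are used only where stated. One concerns large states and the other small states.

**Assumption (H2).** There are $U\in C^2(\mathbb R^n)$ and $R_0,c,C>0$ such that, for $\|z\|\ge R_0$, $\xi\in F(z)$ and $j\in\{1,n\}$,
$$
U(z)\ge c\log\|z\|,\qquad \nabla U(z)\cdot\xi\le-c,\qquad |\partial_jU(z)|+|\partial_j^2U(z)|\le C.
$$

For $k\ge-1/n$ and $\delta>0$ define
$$
p_i=1+(i-1)k,\qquad D_\delta=\operatorname{diag}(\delta^{p_1},\dots,\delta^{p_n}),\qquad \rho(z)=\max_i|z_i|^{1/p_i},
$$
and $f_\delta(z)=\delta^{-1-nk}f(D_\delta z)$. Note that $p_i\ge1/n$, $\rho(D_\delta z)=\delta\rho(z)$ and $|z_1|\le\rho(z)$. We call $f$ *homogeneous of degree $k$* if $f_\delta=f$ for all $\delta$. Linear feedbacks have $k=0$, and homogeneous relays have $k=-1/n$.

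**Assumption (H3), with degree $k\geq -1/n$.** One of the following holds.

- (a) $k=0$, $f$ is a Lipschitz function near $0$, and the origin is locally exponentially stable.
- (b) The maps $f_\delta$, $0<\delta\le1$, are locally bounded uniformly in $\delta$. There is a map $f_0$ of the same type as $f$, homogeneous of degree $k$ and satisfying (H1), whose graph contains every limit, as $\delta\to0$, of points in the graphs of $f_\delta$.

In both cases, for small $\delta$,
$$
\rho(z)\le\delta\quad\Longrightarrow\quad|f(z)|\le C\delta^{1+nk}. \tag{4}
$$

For comparison, **Assumption (A1)** of [7] requires a locally Lipschitz function $f$ with $f(0)=0$, and $V\in C^2$ such that, for all $z$ and $j\in\{1,n\}$,
$$
c\|z\|^2\le V\le C\|z\|^2,\quad \nabla V\cdot F\le-c\|z\|^2,\quad|\partial_jV|\le C\|z\|,\quad|\partial_j^2V|\le C.
$$

**Lemma II.1.** *Assumption (A1) implies (H1), (H2), and (H3) with $k=0$. If $f$ is homogeneous of degree $k\ge-1/n$, then (H1) implies (H2) and (H3).*

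*Proof.* See Appendix A.

## III. Main results

Fix $T>0$ and deterministic horizons $H_r\in[T+1,\infty]$. Set
$$
b=\begin{cases}1,&\sigma_1\ne0,\\2n-1,&\sigma_1=0,\end{cases}\qquad \hat\sigma=\sigma_1\alpha_1\sqrt{2\beta_1},\qquad q=\hat\sigma^2.
$$
The mean square error of the raw measurement is
$$
\Pi(t)=\mathbb E|v^*(t)-v(t)|^2=\sigma_1^2\left[e^{-2\alpha_1t}\,\mathbb Ew_1(0)^2+\alpha_1\beta_1(1-e^{-2\alpha_1t})\right].
$$
We measure the disturbances by their oscillation at time scale $h$:
$$
\mathcal O_h[t_0,t_1]=\sup_{\substack{s,t\in[t_0,t_1]\\|t-s|\le h}}\left(|v^*(t)-v^*(s)|+h^{n-1}|\zeta(t)-\zeta(s)|\right).
$$

The first lemma is deterministic. Its constants depend neither on $r$ nor on the disturbances.

**Lemma III.1.**

*(a) Assume (H1) and let $0<\varepsilon\le R$. There are $\tau\in\mathbb N$ and $\eta>0$ with the following property. If $t_1\ge t_0+\tau/r$, $\|y(t_0)\|\le R$ and $\mathcal O_{1/r}[t_0,t_1]\le\eta$, then the solution exists up to $t_1$ and $\|y(t_1)\|\le\varepsilon$.*

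*(b) Assume (H3) and put $h(\delta)=\delta^{-k}/r$. There are $\delta_0\in(0,1]$, $\tau\in\mathbb N$ and $\eta>0$ such that, for $0<\delta\le\delta_0$ and $h=h(\delta)$,*
$$
\rho(y(t))\le\delta\ \text{ and }\ \mathcal O_h[t,t+\tau h]\le\eta\delta\quad\Longrightarrow\quad\rho(y(t+\tau h))\le\delta/2.
$$

*Proof.* See Appendix A.

The second lemma describes the noise. Let $\mathcal K_\tau$ be the set of absolutely continuous $\varphi$ on $[0,\tau]$ with $\varphi(0)=0$ and $\int_0^\tau\dot\varphi^2\le1$. For $B\in\{B_1,B_3\}$, $0<h<1$ and $T+1\le H<\infty$, put
$$
\ell=\log\frac Hh,\qquad \mathcal B_t(s)=\frac{B(t+hs)-B(t)}{\sqrt{2h\ell}},\quad0\le s\le\tau.
$$

**Lemma III.2.** *Almost surely, for every $\tau\in\mathbb N$ and $\varepsilon>0$, the following hold for all sufficiently small $h$, simultaneously for all $H\in[T+1,\infty)$.*

*(a) Every $\mathcal B_t$ with $t\in[0,H]$ is within uniform distance $\varepsilon$ of $\mathcal K_\tau$.*

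*(b) Every $\varphi\in\mathcal K_\tau$ is within uniform distance $\varepsilon$ of some $\mathcal B_t$ with $t\in[T,H-\tau h]$.*

*(c) $\mathcal O_h[0,H]\le Ch^{b/2}\sqrt\ell+Mh$.*

*(d) If $(\sigma_1,\sigma_3)\ne(0,0)$, then for every $r$ and every solution defined on $[0,H]$,*
$$
2^n\sup_{[T,H]}|y_1|\ge ch^{b/2}\sqrt\ell-(rh)^n\sup_{[T,H]}|f(y)|-2^nMh.
$$

*Proof.* See Appendix B.

For moments we consider three cases.

- **Case I.** (H2) holds, and $\mathbb Ee^{\theta|w_i(0)|}<\infty$ for all $\theta>0$ and $i=1,2$. Take $I_r=[T,\infty)$ and any $p\ge1$.
- **Case II.** $|f(z)|\le C(1+\|z\|^\gamma)$ for some $\gamma\in[0,1)$, the $w_i(0)$ are bounded, and $\log H_r=o(r^b)$. Take $I_r=[T,H_r]$ and any $p\ge1$.
- **Case III.** (A1) holds. Take $I_r=[T,\infty)$, $p=2$ and $k=0$.

Case III contains the setting of [7].

**Theorem III.1.** *Assume (H1) and one of Cases I–III. For all large $r$, adapted solutions of (2) are global, and the following hold.*

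*(i) As $r\to\infty$,*
$$
\sup_{t\in I_r}\mathbb E\|y(t)\|^p\to0,\qquad \sup_{t\in I_r}\Big|\mathbb E|x_1(t)-v(t)|^2-\Pi(t)\Big|\to0.
$$

*(ii) If (H3) holds and $\sigma_1\ne0$, then*
$$
c\,r^{-p/(2+k)}\le\mathbb E|x_1(t)-v^*(t)|^p\le C\,r^{-p/(2+k)}\qquad\text{for all }t\in I_r.
$$

*(iii) If (H3) holds and $\sigma_1=0$, then*
$$
\mathbb E|x_1(t)-v(t)|^p\le C\,r^{-p/(1+k)}\qquad\text{for all }t\in I_r.
$$

*Proof.* See Appendix C.

**Remark III.1.** Part (i) identifies the limit, which (1) only bounds from above. It shows that a large gain cannot remove input noise, as suggested in [7, Remark III.1]. For stationary $w_1$, the bound $\sigma_1^2\gamma_1=\sigma_1^2(\mathbb Ew_1(0)^2+\alpha_1\beta_1)$ is twice the true limit.

We turn to sample paths. Let
$$
\mathcal E_r=\sup_{T\le t\le H_r}|x_1(t)-v^*(t)|,
$$
with $\mathcal E_r=\infty$ if the solution is not defined on the whole interval.

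**Theorem III.2.** *Assume (H1). The following hold almost surely as $r\to\infty$.*

*(i) If $\log H_r=o(r^b)$, then all solutions exist on $[0,H_r]$ for large $r$, and $\sup_{[T,H_r]}\|y\|\to0$. In particular, $\mathcal E_r\to0$.*

*(ii) If $(\sigma_1,\sigma_3)\neq(0,0)$ and $\limsup r^{-b}\log H_r>0$, then $\limsup\mathcal E_r>0$.*

*(iii) Let $\sigma_1\ne0$ and $\log H_r=o(r)$, and put $\vartheta_k=(r^{-1}\log(rH_r))^{1/(2+k)}$. Then $\mathcal E_r\ge c\,\vartheta_{-1/n}$ for large $r$. If (H3) holds, then for large $r$,*
$$
c\,\vartheta_k\le\mathcal E_r\le C\,\vartheta_k.
$$

*(iv) If $\sigma_1=0$, (H3) holds and $\log H_r=O(\log r)$, then $\mathcal E_r\le Cr^{-1/(1+k)}$ for large $r$.*

*Proof.* See Appendix D.

**Remark III.2.** Take $H_r=\infty$ in (ii). If the uniformity in [7, Theorem III.1(iii)] is read as convergence of the supremum over $[T,\infty)$, that assertion fails whenever $\sigma_3\ne0$. Parts (i) and (ii) give its exact range of validity. Part (iii) shows that no design satisfying (H1) follows $v^*$ with a better order than a stable homogeneous relay.

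**Remark III.3.** Since $x_i=x_1^{(i-1)}$, part (i) and integration by parts show that $x_i\to(v^*)^{(i-1)}$ almost surely as distributions on $(0,\infty)$. Thus the almost sure convergence to generalized derivatives in [7] also needs only (H1).

Finally, suppose that all values of $f(z)$ equal $a\cdot z+o(\|z\|)$ as $z\to0$, and that the companion matrix $A$ with last row $a$ is Hurwitz. We then say that $f$ has a *Hurwitz linearization*. This implies (H3)(b) with $k=0$. Put
$$
G(s)=e_1^\top e^{As}e_1,\qquad\kappa_1=\int_0^\infty G(s)\,ds=\frac{a_2}{a_1}>0,\qquad\kappa_2=\int_0^\infty G(s)^2ds.
$$

**Theorem III.3.** *Assume (H1), and let $f$ have a Hurwitz linearization.*

*(i) If $\sigma_1\ne0$ and $\log H_r=o(r)$, then almost surely*
$$
\lim_{r\to\infty}\sqrt{\frac r{\log(rH_r)}}\;\mathcal E_r=\sqrt{2q\kappa_2}.
$$

*(ii) In Case I or II, let $\sigma_1\ne0$ and $\mathbb Ew_1(0)=0$. Suppose $f(z)=a\cdot z+z^\top Qz+o(\|z\|^2)$ for some matrix $Q$. Then, uniformly in $t\in I_r$,*
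$$
\mathbb E|x_1(t)-v(t)|^2=\Pi(t)+\frac{q\kappa_2+2(\alpha_1\Pi(t)-q)\kappa_1}{r}+o(r^{-1}). \tag{5}
$$

*(iii) In Case I or II, let $\sigma_1=0$, and let $v$ have a uniformly continuous derivative. Then, uniformly in $t\in I_r$,*
$$
\mathbb E\big|r(x_1(t)-v(t))+\kappa_1\dot v(t)\big|^2+\mathbb E|x_2(t)-\dot v(t)|^2\to0.
$$

*Proof.* See Appendix E.

**Remark III.4.** In the setting of (iii), the mean square order $r^{-2}$ is exact wherever $\dot v(t)\ne0$, and $x_2$ converges to the classical derivative. In the setting of (ii) with stationary $w_1$, we have $\alpha_1\Pi=q/2$, so the correction in (5) is $q(\kappa_2-\kappa_1)/r$. At large gain the TD then improves on the raw measurement if $\kappa_2<\kappa_1$, and is worse if $\kappa_2>\kappa_1$.

## IV. Examples

All examples have $n=2$ and are computed in closed form.

**Han's time-optimal TD.** Let
$$
f(z)=-\operatorname{Sign}S(z),\qquad S(z)=z_1+\tfrac12z_2|z_2|,\qquad\operatorname{Sign}0=[-1,1].
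$$
Along the free system, $\dot S=z_2-|z_2|\operatorname{sign}S$ when $S\ne0$. So $|S|$ is nonincreasing and reaches zero in finite time. After that, $|z_2|$ decreases to zero at unit speed. Hence (H1) holds.

The map is homogeneous with $k=-1/2$, so Lemma II.1 applies. For deterministic or Gaussian $w_i(0)$, uniformly on $[T,\infty)$,
$$
\mathbb E|x_1-v^*|^2\asymp r^{-4/3}\quad(\sigma_1\ne0),\qquad\mathbb E|x_1-v|^2=O(r^{-4})\quad(\sigma_1=0).
$$
On a fixed horizon with $\sigma_1\ne0$, we have $\mathcal E_r\asymp(r^{-1}\log r)^{2/3}$ almost surely.

**A saturated TD.** Let $f(z)=-\mu_1\tanh z_1-\mu_2\tanh z_2$ with $\mu_1,\mu_2>0$. LaSalle's principle, applied to $z_2^2/2+\mu_1\log\cosh z_1$, gives (H1). Since $f$ is bounded, (A1) fails, but the growth condition of Case II holds. The linearization is Hurwitz, with
$$
\kappa_1=\frac{\mu_2}{\mu_1},\qquad\kappa_2=\frac{\mu_1+\mu_2^2}{2\mu_1\mu_2}.
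$$
Thus $\kappa_2<\kappa_1$ exactly when $\mu_2^2>\mu_1$.

**The linear TD of [7].** Take $f=-2z_1-4z_2$, $\alpha_1=3$, $\beta_1=1/18$ and $\sigma_1=0.2$, with stationary colored noises. The limit of (1) gives the bound $1/75$. Formula (5) gives, for all $\sigma_2$ and $\sigma_3$,
$$
\mathbb E|x_1(t)-v(t)|^2=\frac1{150}-\frac7{200\,r}+o(r^{-1}).
$$

## V. Concluding remarks

Global asymptotic stability alone gives almost sure convergence of the noisy TD, and the noise structure fixes the admissible horizons. Under (H3), the degree of the feedback at the origin fixes the rate. The conditions at infinity in Theorem III.1 are sufficient, and we do not claim that they are necessary. Leading constants for designs without a Hurwitz linearization remain to be found.

## Appendix A: Proofs of Lemmas II.1 and III.1

*Proof of Lemma II.1.* Assumption (A1) gives global exponential stability, hence (H1) and (H3)(a). The function $U=\log(1+V)$ satisfies (H2).

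Now let $f$ be homogeneous and satisfy (H1). Then (H3)(b) holds with $f_0=f$. By the converse theorem of [8], there is a smooth, positive definite, radially unbounded $V$ with $\nabla V(z)\cdot\xi<0$ for all $z\ne0$ and $\xi\in F(z)$.

We use Rosier's construction [10]. Take a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\chi'>0$ on $(1,2)$. Put $\mu=\min(1,p_n)$ and
$$
U(z)=\int_0^\infty\lambda^{-\mu-1}\chi(V(D_\lambda z))\,d\lambda.
$$
This function is smooth and positive away from $0$, and $U(D_\lambda z)=\lambda^\mu U(z)$. Since $D_\lambda F(z)=\lambda^{-k}F(D_\lambda z)$, differentiation gives $\nabla U(z)\cdot\xi<0$ for $z\neq0$ and $\xi\in F(z)$. The graph of $F$ over $\{\rho=1\}$ is compact, so scaling yields
$$
U\ge c\rho^\mu,\quad\nabla U\cdot\xi\le-c\rho^{\mu+k},\quad|\partial_jU|\le C\rho^{\mu-p_j},\quad|\partial_j^2U|\le C\rho^{\mu-2p_j}.
$$
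We have $\mu\le p_j$ for $j\in\{1,n\}$. Also $\mu+k\ge0$, because $\mu+k=1+nk$ when $k<0$. Smoothing $U$ near $0$ gives (H2). ∎

*Proof of Lemma III.1.* With $h=\delta^{-k}/r$, the function $u(s)=D_\delta^{-1}y(t+hs)$ satisfies
$$
u(s)=u(0)+\int_0^s\xi(s')\,ds'+d(s),\qquad\xi\in F_\delta(u). \tag{6}
$$
Here $F_\delta$ is built from $f_\delta$, and
$$
d(s)=\delta^{-1}\left[-\big(v^*(t+hs)-v^*(t)\big)e_1+h^{n-1}\big(\zeta(t+hs)-\zeta(t)\big)e_n\right].
$$
In particular, $\|d(s)\|\le\lceil s\rceil\delta^{-1}\mathcal O_h[t,t+hs]$.

We use the following compactness fact. Consider solutions $u_j$ of (6) with bounded initial values, and bounded times $s_j$ with $\sup_{[0,s_j]}\|d_j\|\to0$. Suppose that either $\delta=1$ and (H1) holds, or $\delta\to0$ and (H3)(b) holds. Then $u_j$ exists on $[0,s_j]$ for large $j$. Along a subsequence it approaches, uniformly on $[0,s_j]$, a solution of $\dot z\in F(z)$, respectively $\dot z\in F_0(z)$.

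To see this, take a ball containing all the limiting free trajectories in question, and stop $u_j$ on leaving a strictly larger ball. The functions $u_j-d_j$ are uniformly Lipschitz. A subsequence therefore converges uniformly, with weakly convergent derivatives. By Mazur's lemma, convexity of the values and the graph condition, the limit solves the limiting inclusion up to the limit of the stopping times. It stays in the smaller ball, so no stopping occurs for large $j$.

(a) Choose $\tau$ so that free solutions from $\{\|z\|\le R\}$ satisfy $\|z(s)\|\le\varepsilon/2$ for $s\ge\tau$. The compactness fact with $\delta=1$ gives, by contradiction, an $\eta$ for which the claim holds whenever $r(t_1-t_0)\in[\tau,2\tau]$. A longer interval splits into such intervals. Since $\varepsilon\le R$, the claim follows by induction.

(b) Under (H3)(b), choose $\tau$ so that solutions of $\dot z\in F_0(z)$ from $\{\rho\le1\}$ satisfy $\rho(z(\tau))\le1/4$. If no pair $(\delta_0,\eta)$ worked, there would be counterexamples with $\delta\to0$ and $d_j\to0$. This contradicts the compactness fact.

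Under (H3)(a), local exponential stability gives one such $\tau$ for all the systems $\dot z=F_\delta(z)$ with small $\delta$. Their trajectories from $\{\rho\le1\}$ lie in a fixed ball. On a larger ball, these $F_\delta$ have a common Lipschitz constant $L$. Gronwall's inequality gives $\|u-z\|\le e^{L\tau}\tau\eta$ on $[0,\tau]$, which is at most $1/4$ for small $\eta$. ∎

We record how part (b) is iterated. Let $\delta_j=2^{-j}\delta_0$, let $t\ge T$, and let $J\ge0$ satisfy $\delta_J\ge r^{-1/(1+k)}$. Define
$$
t_{J+1}=t,\qquad t_j=t_{j+1}-\tau h(\delta_j)\quad(0\le j\le J).
$$
Every $h(\delta_j)$ lies between $r^{-1}$ and $r^{-1/(1+k)}$, and $J\le2\log_2r$. Hence $t_0\ge T/2$ for large $r$, uniformly in $J$ and $t$. Part (b) gives
$$
\rho(y(t_0))\le\delta_0\ \text{ and }\ \mathcal O_{h(\delta_j)}[t_j,t_{j+1}]\le\eta\delta_j\ \ (0\le j\le J)\quad\Longrightarrow\quad\rho(y(t))\le\delta_{J+1}. \tag{7}
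$$

## Appendix B: Proof of Lemma III.2

Schilder's theorem [16, Theorem 5.2.3] states that $B/\sqrt{2\ell}$ satisfies a large deviation principle in $C[0,\tau]$, with speed $\ell$ and good rate function $\int\dot\varphi^2$. Consequently, given $\varepsilon>0$ and $\varphi\in\mathcal K_\tau$ with $\int\dot\varphi^2<1$, there is $\varepsilon'>0$ such that, for large $\ell$,
$$
P\Big(\operatorname{dist}\big(\tfrac B{\sqrt{2\ell}},\mathcal K_\tau\big)\ge\varepsilon\Big)\le e^{-(1+\varepsilon')\ell},\qquad P\Big(\big\|\tfrac B{\sqrt{2\ell}}-\varphi\big\|_\infty<\varepsilon\Big)\ge e^{-(1-\varepsilon')\ell}. \tag{8}
$$
For integers $i\ge0$ and $j\ge1$, put $h_j=e^{-\sqrt j}$ and $\ell_{ij}=i+\sqrt j$. Then $h_{j+1}/h_j\to1$ and $\sum_{i,j}e^{-\varepsilon'\ell_{ij}}<\infty$.

(a) There are at most $2e^{\ell_{ij}}$ points in $h_j\mathbb Z\cap[0,e^i]$. Apply the first bound in (8), with $\tau+1$ in place of $\tau$, to the increments from these points at scale $h_j$, normalized by $\sqrt{2h_j\ell_{ij}}$. By the Borel–Cantelli lemma, all of them are within $\varepsilon$ of $\mathcal K_{\tau+1}$, for all large $j$ and all $i$.

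Given $h$ and $H$, choose $h_{j+1}<h\le h_j$ and $e^{i-1}<H\le e^i$. The ratio $h\ell/(h_j\ell_{ij})$ tends to $1$ uniformly in $H$. For $\theta,\lambda\in[0,1]$, the map $\varphi\mapsto\varphi(\theta+\lambda\,\cdot)-\varphi(\theta)$ sends $\mathcal K_{\tau+1}$ into $\mathcal K_\tau$ and at most doubles distances. Using the grid point just below $t$ gives (a) with $3\varepsilon$ in place of $\varepsilon$.

(b) By compactness of $\mathcal K_\tau$, it suffices to treat finitely many $\varphi$ with $\int\dot\varphi^2<1$. For large $j$, the interval $[T,T+e^i]$ contains at least $ce^{\ell_{ij}}$ disjoint windows of length $\tau h_j$. By independence and (8), the probability that none of the normalized increments is within $\varepsilon$ of $\varphi$ is at most $\exp(-ce^{\varepsilon'\ell_{ij}})$. This is summable in $(i,j)$.

Now choose $T+e^i\le H<T+e^{i+1}$ and $h_{j+1}<h\le h_j$. The normalizing ratio again tends to $1$ uniformly in $H$, and $\varphi(hs/h_j)\to\varphi(s)$ uniformly. This proves (b).

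(c) The process $e^{\alpha_it}w_i(t)-w_i(0)$ is a Brownian motion run at time $\alpha_i\beta_i(e^{2\alpha_it}-1)$. By the law of the iterated logarithm, $|w_i(t)|=O(\sqrt{\log(e+t)})$ almost surely. Hence, as $h\to0$, uniformly in $H$, $t\in[0,H]$ and $s\in[0,\tau]$,
$$
\begin{aligned}
\sigma_1\big(w_1(t+hs)-w_1(t)\big)&=\hat\sigma\big(B_1(t+hs)-B_1(t)\big)+\sigma_1\,o(\sqrt{h\ell}),\\
\zeta(t+hs)-\zeta(t)&=\sigma_3\big(B_3(t+hs)-B_3(t)\big)+o(\sqrt{h\ell}).
\end{aligned} \tag{9}
$$
Since $\mathcal K_1$ is bounded, (c) follows from (a).

(d) Let $\Delta_h$ be the forward difference with step $h$, and write $\bar\theta=\theta_1+\dots+\theta_{n-1}$. Since $x_1^{(n-1)}=x_n$,
$$
\Delta_h^nx_1(t)=h^{n-1}\int_{[0,1]^{n-1}}\Delta_hx_n(t+h\bar\theta)\,d\theta.
$$
For $t\in[T,H-nh]$ it follows that
$$
\Delta_h^ny_1(t)=-\sigma_1\Delta_h^nw_1(t)+h^{n-1}\int_{[0,1]^{n-1}}\Delta_h\zeta(t+h\bar\theta)\,d\theta+\mathcal R,
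$$
where $|\mathcal R|\le(rh)^n\sup_{[T,H]}|f(y)|+2^nMh$.

Take $\varphi(s)=(s-n+1)_+\in\mathcal K_n$. It satisfies $\Delta_1^n\varphi(0)=1$ and $\int\Delta_1\varphi(\bar\theta)\,d\theta>0$.

If $\sigma_1\ne0$, apply (b) to $B_1$ and $\varphi$ with a small fixed $\varepsilon$. By (9), at the resulting $t$ the first term has modulus at least $c\sqrt{h\ell}$, while the second is $O(h^{n-1}\sqrt{h\ell})$.

If $\sigma_1=0\ne\sigma_3$, apply (b) to $B_3$. The first term vanishes, and the second has modulus at least $ch^{n-1}\sqrt{h\ell}$.

In both cases, $|\Delta_h^ny_1(t)|\le2^n\sup_{[T,H]}|y_1|$ gives (d). ∎

## Appendix C: Proof of Theorem III.1

Since $T$ is arbitrary, an estimate proved on $I_r$ may also be used with $T/2$ in place of $T$.

Let $\nu=1/2$ if $\sigma_1\ne0$, and $\nu=1$ otherwise. The rate to be proved is $\bar\delta=r^{-\nu/(1+k\nu)}$. It satisfies $\bar\delta\ge r^{-1/(1+k)}\ge r^{-2}$.

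In Cases I and II, all moments of $w_i(t)$ are bounded in $t$. Brownian scaling and $n\ge2$ therefore give, for fixed $\tau$ and $m\ge1$,
$$
\big\|\mathcal O_h[t,t+\tau h]\big\|_m\le Ch^\nu,\qquad t\ge0,\quad0<h\le1. \tag{10}
$$
Steps 1 and 2 prove that in these two cases, for all $\varepsilon,p,m>0$,
$$
\sup_{t\in I_r}\mathbb E\left[(1+\|y(t)\|)^p\,\mathbf 1_{\{\|y(t)\|>\varepsilon\}}\right]=O(r^{-m}). \tag{11}
$$

**Step 1: Case I.** Let $U_0=\max_{\|z\|\le R_0}U$, $|w|=|w_1|+|w_2|$ and $\alpha=\min(\alpha_1,\alpha_2)$. For $p\ge3$ define
$$
Z=\big(e^{U(y)-U_0}-1\big)_+,\qquad\psi=\exp\Big(\theta\sum_{i=1}^2\sqrt{1+w_i^2}\Big),\qquad\Phi=Z^p\psi.
$$
Then $\Phi$ is a $C^2$ function of $(y,w_1,w_2)$. The drift of $\psi$ is at most $(-\alpha\theta|w|+C_\theta)\psi$, and its diffusion coefficients are bounded by $C_\theta\psi$.

On $\{Z>0\}$ we have $\|y\|>R_0$. There, by (3) and (H2), the process $U(y)$ has bounded diffusion coefficients and drift at most $-cr+C_0(1+|w|)$. No mixed derivative of $U$ occurs, because $B_1$ and $B_3$ are independent. By Itô's formula, the drift of $\Phi$, including the cross variation, is at most
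$$
\psi\Big[pZ^{p-1}(1+Z)(-cr+C_0|w|+C_\theta)+CZ^{p-2}(1+Z)^2+Z^p(-\alpha\theta|w|+C_\theta)\Big].
$$
Choose $\theta=pC_0/\alpha$, so that the terms in $Z^p|w|$ cancel. For large $r$, Young's inequality bounds what remains by
$$
\psi\Big[-pcrZ^p+C\big(Z^p+(1+|w|)Z^{p-1}+Z^{p-2}\big)\Big]\le-cr\Phi+Cr^{1-p/2}(1+|w|)^p\psi.
$$

The exponential moment assumption gives $\sup_t\mathbb E[(1+|w|)^p\psi]<\infty$. It also gives $\sup_r\mathbb E\Phi(0)<\infty$, because boundedness of $\partial_1U$ implies $U(y(0))\le C(1+|w_1(0)|)$.

Stop $e^{crt}\Phi(t)$ when $(y,w_1,w_2)$ leaves a large ball. At each fixed time, its expectation is bounded independently of the radius. Since $\Phi\ge Z^p\to\infty$ as $\|y\|\to\infty$, there is no explosion. Fatou's lemma then gives
$$
\mathbb EZ(t)^p\le Ce^{-crt}+Cr^{-p/2}\le C'r^{-p/2},\qquad t\ge T/2.
$$

By (H2), $\|y\|\le C(1+Z)^{1/c}$. As $p$ is arbitrary, each moment of $y(t)$ is bounded for $t\ge T/2$ and large $r$. Choose $R\ge\varepsilon$ so that $Z\le1$ implies $\|y\|\le R$. Then $P(\|y(t)\|>R)=O(r^{-m})$ for every $m$. By Lemma III.1(a) and (10), for $t\geq T$,
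$$
P(\|y(t)\|>\varepsilon)\le P(\|y(t-\tau/r)\|>R)+P(\mathcal O_{1/r}[t-\tau/r,t]>\eta)=O(r^{-m}).
$$
The Cauchy–Schwarz inequality gives (11).

**Step 2: Case II.** Write $H=H_r$ and $Y=\sup_{[0,H]}\|y\|$. Integrating the chain (3) from its last component upward gives
$$
Y\le C(rH)^n\Big(1+\sup_{[0,H]}\|N-N(0)\|+Y^\gamma\Big).
$$
The same bound holds on every compact interval of existence. Since $\gamma<1$, it excludes explosion and gives $\|Y\|_{2p}\le C(rH)^C$.

On a window of length $2/r$, the oscillation $\mathcal O_{1/r}$ is at most $M/r$ plus a variable with sub-Gaussian norm $O(r^{-b/2})$. Indeed, Brownian oscillations on the window have norm $O(r^{-1/2})$, and $\int|w_i|$ has norm $O(r^{-1})$. A union bound gives, for large $r$,
$$
P(\mathcal O_{1/r}[0,H]>\eta)\le CrHe^{-cr^b}.
$$
The initial value $y(0)$ is bounded by a nonrandom constant. Outside the displayed event, Lemma III.1(a) therefore gives $\|y\|\le\varepsilon$ on $[T,H]$. Since $\log H=o(r^b)$, the Cauchy–Schwarz inequality gives (11).

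**Step 3: Case III.** Apply Itô's formula to $V(y)$. By (A1) and Young's inequality, its drift is at most
$$
-cr\|y\|^2+C\|y\|(1+|w|)+C(\sigma_1^2+r^{2-2n})\le-c'rV+\frac{C(1+|w|^2)}r+C(\sigma_1^2+r^{2-2n}).
$$
Stopping as in Step 1 gives global existence and, for $t\ge T$,
$$
\mathbb E\|y(t)\|^2\le C\left(e^{-c'rT}+r^{-2}+\sigma_1^2r^{-1}+r^{1-2n}\right)\le C\bar\delta^2. \tag{12}
$$

The first limit in (i) follows from (11) or (12). The second follows from $x_1-v=y_1+\sigma_1w_1$ and the boundedness of $\Pi$.

**Step 4: Upper bounds.** Case III is covered by (12). In Cases I and II, note that $h(\delta)^\nu/\delta=(\bar\delta/\delta)^{1+k\nu}$ and $1+k\nu\ge1/2$. Let $\delta_J\ge\bar\delta$, and use the notation of (7). By (10) and Markov's inequality, for every $m$ and $j\le J$,
$$
P\big(\mathcal O_{h(\delta_j)}[t_j,t_{j+1}]>\eta\delta_j\big)\le C(\bar\delta/\delta_j)^m.
$$
By (11), $P(\rho(y(t_0))>\delta_0)\le Cr^{-2m}\le C\bar\delta^m$. Summing over $j$ and using (7), we obtain
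$$
P(\rho(y(t))>\delta_{J+1})\le C(\bar\delta/\delta_J)^m.
$$
Taking $m>p$ gives
$$
\mathbb E\big[\rho(y(t))^p\mathbf 1_{\{\rho(y(t))\le\delta_0\}}\big]\le\bar\delta^p+C\sum_{J:\,\delta_J\ge\bar\delta}\delta_J^p(\bar\delta/\delta_J)^m\le C\bar\delta^p.
$$
Since $\rho(z)\le(1+\|z\|)^n$, (11) controls the complementary event. Thus
$$
\sup_{t\in I_r}\|\rho(y(t))\|_p\le C\bar\delta. \tag{13}
$$
This proves (iii) and the upper bound in (ii).

**Step 5: Lower bound.** Let $\sigma_1\ne0$, so that $r\bar\delta^{2+k}=1$. Put $u=\theta\bar\delta^2$ with $0<\theta<1$. Then
$$
y_1(t)=\big[x_1(t-u)-v^*(t)\big]+r\int_{t-u}^ty_2(s)\,ds.
$$
Given $\mathcal F_{t-u}$, the bracket is Gaussian with variance at least $qu/2$ for large $r$. Its mean modulus is therefore at least $c\sqrt u$. By (12) or (13), $\mathbb E|y_2(s)|\le C\bar\delta^{1+k}$. Hence
$$
\mathbb E|y_1(t)|\ge(c\sqrt\theta-C\theta)\bar\delta.
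$$
A small fixed $\theta$ and Jensen's inequality complete the proof. ∎

## Appendix D: Proof of Theorem III.2

Fix a sample point for which Lemma III.2 holds. Then $R=1+\sup_{r\ge1}\|y(0)\|$ is finite.

(i) Lemma III.2(c) gives
$$
\mathcal O_{1/r}[0,H_r]\le C\sqrt{r^{-b}\log(rH_r)}+M/r\to0.
$$
Apply Lemma III.1(a) with $t_0=0$, any $t_1\in[T,H_r]$ and any $\varepsilon\in(0,1]$.

(ii) Choose $\lambda>0$ so small that $H:=e^{\lambda r^b}\le H_r$ along a sequence $r\to\infty$. By Lemma III.2(c), $\mathcal O_{1/r}[0,H]\le C\sqrt\lambda+o(1)$. After decreasing $\lambda$, Lemma III.1(a) gives $\|y\|\le1$ on $[T,H]$ for large $r$. In particular, $|f(y)|\le C$ there.

Lemma III.2(d) with $h=\theta/r$ now gives, along the sequence,
$$
2^n\mathcal E_r\ge c\sqrt\lambda\,\theta^{b/2}-C\theta^n-o(1).
$$
Since $b/2<n$, the right side has a positive limit for small fixed $\theta$.

(iii) Put $\Lambda=\log(rH_r)$, and first assume (H3). For $\vartheta_k\le\delta\le1$, the scale $h(\delta)$ lies between $r^{-1}$ and $r^{-1/(1+k)}$. It therefore tends to zero uniformly, and
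$$
c\Lambda\le\log(H_r/h(\delta))\le2\Lambda.
$$
By Lemma III.2(c),
$$
\delta^{-1}\mathcal O_{h(\delta)}[0,H_r]\le C\delta^{-1}\sqrt{h(\delta)\Lambda}=C(\vartheta_k/\delta)^{1+k/2}.
$$
This is at most $\eta$ when $\delta\ge K\vartheta_k$, for a large nonrandom $K$. By (i), $\rho(y)\le\delta_0$ on $[T/2,H_r]$ for large $r$. Apply (7) with the largest $J$ such that $\delta_J\ge K\vartheta_k$. This gives
$$
\sup_{[T,H_r]}\rho(y)\le K\vartheta_k, \tag{14}
$$
which proves the upper bound.

By (4) and (14), $|f(y)|\le C\vartheta_k^{1+nk}$ on $[T,H_r]$. Apply Lemma III.2(d) with $h=\theta h(\vartheta_k)=\theta\vartheta_k^2/\Lambda$, where $0<\theta<1$. It gives
$$
2^n\mathcal E_r\ge\big(c\sqrt\theta-C\theta^n-o(1)\big)\vartheta_k.
$$
A small fixed $\theta$ proves the lower bound.

Without (H3), part (i) still gives $|f(y)|\le C$ on $[T,H_r]$. This is the bound on $|f(y)|$ just used, with $k=-1/n$. The same calculation gives $\mathcal E_r\ge c\vartheta_{-1/n}$.

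(iv) For $r^{-1/(1+k)}\le\delta\le1$ and $h=h(\delta)$, we have $\ell=O(\log r)$ and $h\le r^{-c}$. Since $b/2\ge3/2$, Lemma III.2(c) gives, for large $r$,
$$
\delta^{-1}\mathcal O_h[0,H_r]\le(M+1)\frac h\delta=\frac{M+1}{r\delta^{1+k}}.
$$
This is at most $\eta$ when $\delta\ge Kr^{-1/(1+k)}$ and $K$ is large. Apply (7) as in (iii). ∎

## Appendix E: Proof of Theorem III.3

Put $\tilde g=g-a\cdot y$. Variation of constants in (3) gives, for $0<L\le t$,
$$
y(t)=e^{rAL}y(t-L)+\int_{t-L}^te^{rA(t-u)}dN(u)+r\int_{t-L}^te^{rA(t-u)}e_n\tilde g(u)\,du. \tag{15}
$$
The integral against $N$ is defined pathwise by integration by parts.

**Proof of (i).** Let $\delta=\sqrt{2\log(rH_r)/r}$ and $L=\tau/r$, with $\tau$ fixed. By (14), $\|y\|\le C\delta$ on $[T/2,H_r]$ for large $r$. Uniformly in $t\in[T,H_r]$, the first term in (15) is thus at most $Ce^{-c\tau}\delta$, and the last is $o(\delta)$.

By (9) and Lemma III.2(a) with $h=1/r$, the first component of the middle term is
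$$
-\hat\sigma\delta\,\mathcal L(\mathcal B_{t-L})+o(\delta),\qquad\mathcal L(\varphi)=\varphi(\tau)+\int_0^\tau G'(\tau-s)\varphi(s)\,ds,
$$
where $\mathcal B$ is formed from $B_1$. The functional $\mathcal L$ is linear and continuous on $C[0,\tau]$. On $\mathcal K_\tau$ it equals $\int_0^\tau G(\tau-s)\dot\varphi(s)\,ds$, so its largest modulus there is $(\int_0^\tau G^2)^{1/2}$. Lemma III.2(a),(b) gives
$$
\limsup_{r\to\infty}\left|\frac{\mathcal E_r}\delta-\Big(q\int_0^\tau G^2\Big)^{1/2}\right|\le Ce^{-c\tau}.
$$
Let $\tau\to\infty$.

**A representation for (ii) and (iii).** All estimates below are uniform in $t\in I_r$. Take $L=r^{-1/2}$. Then
$$
P\Big(\sup_{[t-L,t]}\|y\|>1\Big)=O(r^{-m})\qquad\text{for every }m.
$$
This follows from Lemma III.1(a) with $\varepsilon=R=1$, from (11) at time $t-L-\tau/r$, and from (10) on $O(\sqrt r)$ windows.

Put $\hat g=\tilde g\,\mathbf 1_{\{\|y\|\le1\}}$, which is bounded, and define
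$$
W(t)=\int_{t-L}^te^{rA(t-u)}dN(u),\qquad X(t)=r\int_{t-L}^te^{rA(t-u)}e_n\hat g(u)\,du.
$$
The variables $y$, $W$ and $X$ have bounded moments. Using (15) off the exceptional event and the Cauchy–Schwarz inequality on it, we get
$$
\|y(t)-W(t)-X(t)\|_p=O(r^{-m})\qquad\text{for all }p\ge1,\ m>0. \tag{16}
$$
Also $\|X(t)\|_p\le C\sup_{u\in[t-L,t]}\|\hat g(u)\|_p$.

**Proof of (ii).** Here $|\hat g|\le C\|y\|^2$, and $\|y\|_p=O(r^{-1/2})$ for every $p$ by (13). So $\|X\|_p=O(r^{-1})$.

Let $W^0$ be the part of $W$ formed by the integrals against $dB_1$ and $dB_3$. The rest of $W$ is $O(r^{-1})$ in every $L^p$. Hence $\|y-W^0\|_p=O(r^{-1})$, and Itô's isometry gives
$$
\mathbb Ey_1(t)^2=q\kappa_2/r+o(r^{-1}). \tag{17}
$$

It remains to compute $\sigma_1\mathbb E[w_1(t)y_1(t)]$. The expansion of $f$ and the moment bounds give
$$
\big\|\hat g(u)-W^0(u)^\top QW^0(u)\big\|_2=o(r^{-1}).
$$
Thus $X(t)=X^0+o(r^{-1})$ in $L^2$, where $\|X^0\|_2=O(r^{-1})$ and $X^0$ depends only on Brownian increments after time $t-2L$. The variable $w_1(t-2L)$ is centered and independent of $X^0$. Moreover, $\|w_1(t)-w_1(t-2L)\|_2\to0$. Therefore $\mathbb E[w_1(t)X(t)]=o(r^{-1})$.

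Next, up to a term of $L^2$ norm $O(r^{1/2-n})=o(r^{-1})$,
$$
W_1(t)=\int_{t-L}^tG(r(t-u))\big[(\sigma_1\alpha_1w_1(u)-\dot v(u))\,du-\hat\sigma\,dB_1(u)\big].
$$
Multiply by $\sigma_1w_1(t)$ and take expectations. The term with $\dot v$ vanishes, because $\mathbb Ew_1(t)=0$. The term with $w_1(u)$ gives $\alpha_1\Pi(t)\kappa_1/r+o(r^{-1})$. The Brownian term gives
$$
-q\int_{t-L}^tG(r(t-u))e^{-\alpha_1(t-u)}du=-q\kappa_1/r+o(r^{-1}).
$$
By (16), it follows that
$$
\sigma_1\mathbb E[w_1(t)y_1(t)]=(\alpha_1\Pi(t)-q)\kappa_1/r+o(r^{-1}).
$$
Combining this with (17) and $x_1-v=y_1+\sigma_1w_1$ proves (5).

**Proof of (iii).** Now $\|y\|_p=O(r^{-1})$ by (13). For each $\varepsilon>0$ we have $|\hat g|\le\varepsilon\|y\|+C_\varepsilon\|y\|^2$, so $\|X\|_2=o(r^{-1})$. The contribution of $\zeta$ to $W$ has $L^2$ norm $O(r^{1/2-n})=o(r^{-1})$. By (16) and the uniform continuity of $\dot v$,
$$
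ry(t)=-\dot v(t)\int_0^\infty e^{As}e_1\,ds+o(1)=\dot v(t)A^{-1}e_1+o(1)\qquad\text{in }L^2.
$$
The companion form gives $A^{-1}e_1=(-a_2/a_1,1,0,\dots,0)^\top$. Since $ry_1=r(x_1-v)$ and $ry_2=x_2$, the claim follows. ∎
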